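# The Fisher Information Matrix and the CRLB for Phase Retrieval with Correlated Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the model $y_k=|\langle x,f_k\rangle+\mu_k|^2$, $1\le k\le m$, where $x\in\mathbb C^n$ and $\mu$ is circular complex Gaussian with an arbitrary known positive definite covariance $\Sigma$. We obtain an integral formula for the Fisher information matrix that reduces to Balan's formula for white noise. We prove that this matrix is comparable to an explicit rational matrix for all frames, signals and noise levels, with constants depending only on $m$ and on the least eigenvalue of the noise correlation matrix. We also determine its null space. For irreducible $\Sigma$ we find exactly when some frame gives rank $2n-1$ at every nonzero signal, or equivalently makes the distribution of $y$ determine $x$ up to a global phase. The condition is $m\ge 2n-1$ for real $\Sigma$ and $m\ge n+1$ for generic complex $\Sigma$ with $m\ge3$, whereas white noise requires $m\ge 4n-O(\log n)$.**

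## I. Introduction

Phase retrieval asks for a vector $x\in H=\mathbb C^n$ given the magnitudes of its coefficients in a frame, that is, a spanning set $\mathcal F=\{f_1,\dots,f_m\}$. At most the class $\hat x=\{e^{i\varphi}x:\varphi\in\mathbb R\}$ can be recovered. The frame is *phase retrievable* if the magnitudes always determine this class. Generic frames with $m\ge4n-4$ have this property for $n\ge2$ [5], and $m\ge 4n-O(\log n)$ is necessary [6].

Noise can enter before or after the magnitude is taken:
$$y_k=|\langle x,f_k\rangle+\mu_k|^2+\nu_k,\qquad 1\le k\le m.\tag{1.1}$$
For $\mu=0$ and white Gaussian $\nu$, the Fisher information matrix and the Cramér-Rao lower bound (CRLB) were found in [2], [3]; see also [4]. The work closest to ours is that of Balan [1], who takes $\nu=0$ and i.i.d. $\mu_k\sim\mathbb C\mathcal N(0,\rho^2)$. In the notation of Section II, his main theorem is
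$$\mathbb I(\xi)=\frac4{\rho^4}\sum_{k=1}^m\Big(G_1\Big(\frac{|\langle x,f_k\rangle|^2}{\rho^2}\Big)-1\Big)\Phi_k\xi\xi^T\Phi_k,\qquad G_1(a)=\frac{e^{-a}}a\int_0^\infty\frac{I_1^2(2\sqrt{at})}{I_0(2\sqrt{at})}\,te^{-t}dt,\tag{1.2}$$
together with its limits at small and large signal-to-noise ratio (SNR). Here $I_0,I_1$ are modified Bessel functions. He also shows that the rank is $2n-1$ at all $\xi\neq0$ exactly when $\mathcal F$ is phase retrievable. The scalar Rician information behind (1.2) is studied further in [7].

All these results concern independent measurements. However, white noise added to a signal becomes correlated once a redundant transform is applied, and the likelihood then no longer factors. In this paper we allow any known positive definite covariance.

- Theorem 2.5 extends (1.2) and both of its limits. It also gives elementary upper and lower bounds, matching up to constants, which are uniform in the frame, the signal and the SNR.
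- Section III determines the null space of $\mathbb I$ and, for irreducible covariances, the exact number of measurements needed for maximal rank. Phase retrievability is no longer necessary.
- Section IV extends the two-sided bound to (1.1) with independent Gaussian $\nu_k$, and Section V gives the CRLB.

We know of no earlier results of this kind for correlated noise, but several ingredients are borrowed. The Laplace transform of $y$ is classical [8], as is the case $m=1$ of Lemma 2.1. Dividing a function-valued map by a monomial after resolving singularities is an idea of Watanabe [9]. A Fisher matrix graded by powers of the noise level appears, for orbit recovery at high noise, in [10].

Section III is related to the problem of matrices with equal principal minors [11]–[14]. The use of $(D+\Sigma)^{-1}$ with a variable diagonal $D$, and the role of rank-one off-diagonal blocks, come from [11], [12]. Null spaces of Fisher matrices for determinantal processes are found in [15]. That intensity correlations carry phase information is well known in optics; see for instance [16].

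## II. Fisher Information Matrix

Consider the model
$$y_k=|z_k|^2,\qquad z=c+\mu,\qquad c=Fx,\qquad \mu\sim\mathbb C\mathcal N(0,\Sigma),\tag{2.3}$$
where $(Fx)_k=\langle x,f_k\rangle$ and $\Sigma=\mathbb E[\mu\mu^*]>0$. As in [1], let $\mathbf j:\mathbb C^n\to\mathbb R^{2n}$ stack real and imaginary parts, and define $J$ by $J\mathbf j(x)=\mathbf j(ix)$. We write $\xi=\mathbf j(x)$. For a direction $x'\in H$ we write $\eta=\mathbf j(x')$ and $h=Fx'$. A dot denotes the derivative along $c+sh$ at $s=0$.

The letters $S,R$ denote nonempty subsets of $[m]=\{1,\dots,m\}$. We write $\Sigma_S,c_S$ for restrictions, $t^S=\prod_{k\in S}t_k$ and $\partial_S=\prod_{k\in S}\partial_k$. Using the adjugate, define real symmetric matrices $\Phi_S$ and numbers $b_S$ by
$$\langle\Phi_S\xi,\eta\rangle=\operatorname{Re}\big(h_S^*\operatorname{adj}(\Sigma_S)c_S\big),\qquad b_S=2\langle\Phi_S\xi,\eta\rangle.\tag{2.4}$$
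Then $\Phi_{\{k\}}$ is the matrix $\Phi_k$ of [1]. Our elementary substitute for the Fisher matrix is
$$\mathbb M(\xi)=\sum_S\frac{\Phi_S\xi\xi^T\Phi_S}{\prod_{k\in S}v_k},\qquad v_k=\operatorname{Var}(y_k)=\Sigma_{kk}^2+2\Sigma_{kk}|c_k|^2.\tag{2.5}$$

The likelihood is
$$p(y)=\frac1{(2\pi)^m\det\Sigma}\int_{[0,2\pi]^m}e^{-(z-c)^*\Sigma^{-1}(z-c)}d\theta,\qquad z_k=\sqrt{y_k}\,e^{i\theta_k}.$$
Differentiating under the integral gives $\dot p/p=\mathbb E[\ell\mid y]$, where $\ell=2\operatorname{Re}(h^*\Sigma^{-1}\mu)$. Hence
$$\mathcal I(c,h):=\int\frac{\dot p^2}{p}\,dy=\langle\mathbb I(\xi)\eta,\eta\rangle$$
is finite. Both $\mathcal I(c,h)$ and $b_S$ make sense for all $c,h\in\mathbb C^m$.

Let $\mu'$ be an independent copy of $\mu$, and let $q$ be the density of
$$\tilde y=\big(|c_k+\mu_k|^2+|\mu_k'|^2\big)_{k\in[m]}.$$
Polar coordinates in $\mathbb C^2$ show that $q$ is smooth on $(0,\infty)^m$. Put $L(t)=\mathbb Ee^{-t\cdot y}$ and $\tilde L(t)=\mathbb Ee^{-t\cdot\tilde y}$ for $\operatorname{Re}t_k\ge0$.

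*Lemma 2.1:* We have $\dot L(t)=-\tilde L(t)\sum_Sb_St^S$. Consequently
$$\dot p=-\sum_Sb_S\,\partial_Sq,\tag{2.6}$$
as tempered distributions on $\mathbb R^m$ and pointwise on $(0,\infty)^m$.

*Proof.* Let $T=\operatorname{diag}(t)$ and $\Delta=\det(I+T\Sigma)$. This determinant is nonzero because $\Sigma^{-1}+T$ has positive definite Hermitian part. Gaussian integration gives
$$L=\Delta^{-1}\exp\big(-c^*(I+T\Sigma)^{-1}Tc\big),\qquad \tilde L=L/\Delta.\tag{2.7}$$
Expand $\det(I+T(\Sigma+cc^*))-\Delta$ once by the rank-one update formula and once in principal minors. This yields
$$\Delta\; c^*(I+T\Sigma)^{-1}Tc=\sum_St^S\,c_S^*\operatorname{adj}(\Sigma_S)c_S.\tag{2.8}$$
Differentiating (2.7) now proves the first claim. For imaginary $t$, that claim is the Fourier transform of (2.6). □

*Lemma 2.2:* $\mathbb I(\xi)\ge(2m^2)^{-m}\,\mathbb M(\xi)$.

*Proof.* Take $t_k=\pm i/(m\sqrt{2v_k})$, with any signs. Since $\operatorname{Var}(\tilde y_k)\le2v_k$, we have $\tilde L(t)=\mathbb Ee^{-iY}$ for a real random variable $Y$ of variance at most $1$. Thus $|\tilde L(t)|\ge\mathbb E\cos(Y-\mathbb EY)\ge\frac12$. Also $|\dot L(t)|\le\int|\dot p|\le\mathcal I^{1/2}$. Lemma 2.1 gives $|\sum_Sb_St^S|^2\le4\mathcal I$. Averaging over the signs removes the cross terms and leaves
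$$\sum_S(2m^2)^{-|S|}\frac{b_S^2}{\prod_{k\in S}v_k}\le4\mathcal I,$$
which implies the claim. □

The reverse inequality is harder, because some $c_k$ may be very large while others stay bounded. We introduce coordinates in which the model remains smooth as $c_k\to\infty$.

Fix $\Lambda\subset[m]$. For $k\in\Lambda$ let $c_k=1/\epsilon_k$ be real. Let the parameter
$$\vartheta=\big((\epsilon_k)_{k\in\Lambda},(c_k)_{k\notin\Lambda},\Sigma,h\big)$$
range over a bounded open set $U$ on which $\Sigma$ is uniformly positive definite. Let $U^\circ$ be the part of $U$ where no $\epsilon_k$ vanishes. Put
$$\psi(s)=s+\sqrt{1+s^2},\qquad\Theta(s,t)=\psi(s)\,e^{2i\arctan t}.$$
Then $\Theta$ is a diffeomorphism of $\mathbb R^2$ onto $\mathbb C\setminus(-\infty,0]$ with $\Theta(0)=1$. Its Jacobian is $j(s,t)=2\psi(s)^2(1+s^2)^{-1/2}(1+t^2)^{-1}$. Define coordinates $(a,u)$ by
$$z_k=\epsilon_k^{-1}\Theta(\epsilon_ka_k,\epsilon_ku_k)\quad(k\in\Lambda),\qquad z_k=\sqrt{a_k}\,e^{iu_k}\quad(k\notin\Lambda).$$
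Each $a_k$ is a bijective function of $y_k$, and $a$ ranges over a fixed open set $\mathcal A$.

Let $\varpi$ be the density of $(a,u)$, and set
$$P=\int\varpi\,du,\qquad P_1=\int\ell\varpi\,du,\qquad\phi=\sqrt P,\qquad\chi=P_1/\sqrt P.$$
Then $\|\chi\|_{L^2(\mathcal A)}^2=\mathcal I(c,h)$. Finally put
$$\beta(\vartheta)=\sum_S\Big(b_S\prod_{k\in S\cap\Lambda}\epsilon_k\Big)^2.$$
This is a polynomial in $\vartheta$, since $b_S$ is real-linear in $c_S$.

*Lemma 2.3:* The maps $\phi,\chi:U^\circ\to L^2(\mathcal A)$ have the following properties.

(a) They are smooth, and each of their derivatives is bounded on $U^\circ$.

(b) If $\vartheta_i\in U^\circ$ tends to a point of $U$ and $\phi(\vartheta_i)$ converges in $L^2$, then the limit is positive almost everywhere.

(c) For each $g\in C_c^\infty(\mathcal A)$ there is $C_g$ such that $|\int\chi\phi g\,da|^2\le C_g\beta$ on $U^\circ$.

*Proof.* (a) Fix $k\in\Lambda$, drop the index, and let $\zeta=(a,u)$, so that $\mu=(\Theta(\epsilon\zeta)-1)/\epsilon$. We claim that for $l\ge1$,
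$$|\partial_\epsilon^l\mu|+|\partial_\epsilon^l\log j(\epsilon\zeta)|\le C_l(1+|\mu|)^{l+1}.\tag{2.9}$$
Since $\Theta$ is a diffeomorphism, $\min(|w|,1)\le C|\Theta(w)-1|$ for all $w\in\mathbb R^2$.

If $|\epsilon\zeta|\le1$, this gives $|\zeta|\le C|\mu|$. From $\mu=\int_0^1D\Theta(\tau\epsilon\zeta)\zeta\,d\tau$ we get $|\partial_\epsilon^l\mu|\le C_l|\zeta|^{l+1}$. Also $|\partial_\epsilon^l\log j|\le C_l|\zeta|^l$.

If $|\epsilon\zeta|>1$, it gives $|\epsilon|^{-1}\le C|\mu|$. The functions $\log\Theta$ and $\log j$ are linear combinations of constants and of $\operatorname{arsinh}$, $\arctan$ and $\log(1+(\cdot)^2)$ applied to $s$ or $t$. Each of these three functions $G$ satisfies $|s^lG^{(l)}(s)|\le C_l$ for $l\ge1$. Hence $|\partial_\epsilon^l\log j|\le C_l|\epsilon|^{-l}$ and $|\partial_\epsilon^l\Theta|\le C_l|\epsilon|^{-l}|\Theta|$. Since $|\Theta|\le1+|\epsilon\mu|$, (2.9) follows in this case too.

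Up to a constant factor,
$$\varpi=(\det\Sigma)^{-1}e^{-\mu^*\Sigma^{-1}\mu}\prod_{k\in\Lambda}j(\epsilon_ka_k,\epsilon_ku_k).$$
By (2.9), each $\vartheta$-derivative of $\varpi$ or $\ell\varpi$ is bounded by $\varpi$ times a polynomial in $\|\mu\|$, uniformly on $U^\circ$. We may differentiate under $\int du$: for fixed $a$, and locally in $U^\circ$, $\mu$ is bounded and $\varpi\le C\prod_{k\in\Lambda}(1+u_k^2)^{-1}$.

Thus each ratio $\partial^\alpha P/P$ or $\partial^\alpha P_1/P$ is bounded by the conditional expectation, given $a$, of a polynomial in $\|\mu\|$. By Jensen's inequality, all its moments under $P$ are bounded on $U^\circ$. Every derivative of $\phi$ or $\chi$ equals $\sqrt P$ times a polynomial in these ratios, so its $L^2$ norm is bounded. Taylor's formula with integral remainder then gives smoothness in $L^2$.

(b) For fixed $(a,u)$, the function $\varpi$ extends continuously to $U$ with positive values. Fatou's lemma gives $\liminf_iP(a;\vartheta_i)>0$ for every $a$. Now pass to an almost everywhere convergent subsequence.

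(c) Let $G(y)=g(a(y))$. By (2.6),
$$\int\chi\phi g\,da=\int\dot p\,G\,dy=-\sum_S(-1)^{|S|}b_S\,\mathbb E[\partial_SG(\tilde y)].\tag{2.10}$$
For $k\in\Lambda$ we have $da_k/dy_k=\epsilon_k/(2\psi\psi')(\epsilon_ka_k)$. Each variable is differentiated at most once in $\partial_S$. Hence $|\partial_SG|\le C_g\prod_{k\in S\cap\Lambda}|\epsilon_k|$, which proves (c). □

The next lemma turns the weak bound (c) into a bound in norm. We use Hironaka's theorem in the following form [17, Section 4]. Let $\Psi$ be real analytic on an open set $U$ and not identically zero on any component. Then there is a proper surjective real analytic map $\pi$ from a manifold onto $U$ such that, in suitable coordinates near each point, $\Psi\circ\pi$ is a monomial times a nonvanishing analytic function.

*Lemma 2.4:* Let $e\not\equiv0$ and $\beta\ge0$ be polynomials, let $U$ be open, and put $U^\circ=U\cap\{e\ne0\}$. Suppose $\phi,\chi:U^\circ\to L^2(\mathcal A)$ satisfy (a)–(c). Then for each compact $\mathcal K\subset U$ there is $C$ with $\|\chi\|^2\le C\beta$ on $\mathcal K\cap U^\circ$.

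*Proof.* At a point of $U^\circ$ where $\beta=0$, (c) and (b) give $\chi=0$. So assume $\beta\not\equiv0$, and apply Hironaka's theorem to $e\beta$. A factor of a monomial in the ring of analytic germs is a monomial times a unit. Hence $\pi^{-1}(\mathcal K)$ is covered by finitely many closed coordinate cubes on which $\beta\circ\pi$ is $w^{2\gamma}$ times a positive function, for some multi-index $\gamma$, and $e\circ\pi$ vanishes only on coordinate hyperplanes.

Fix an open orthant of one cube, say $w_i>0$ for all $i$, and regard $\phi,\chi$ as functions of $w$. By (a), they extend smoothly to its closure. On the closure, $\phi(w)>0$ almost everywhere by (b), and
$$\Big|\int\chi(w)\phi(w)g\Big|\le C_g'\,w^\gamma.$$

We claim that $\partial_i^l\chi=0$ on the face $w_i=0$ whenever $l<\gamma_i$. Otherwise, take a point $w$ of this face where the claim fails, and the least $l$ with $\partial_i^l\chi(w)\ne0$. Apply the last inequality at $w+se_i$, divide by $s^l$, and let $s\downarrow0$. We get $\int\partial_i^l\chi(w)\,\phi(w)g=0$ for all $g$. Since $\phi(w)>0$ almost everywhere, $\partial_i^l\chi(w)=0$, a contradiction.

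Taylor's formula in each variable in turn now gives $\|\chi(w)\|\le w^\gamma\sup\|\partial^\gamma\chi\|$. There are finitely many orthants, and $\pi$ is surjective, so the lemma follows by continuity. □

We can now state the main result.

*Theorem 2.5:* Consider the model (2.3), with any frame and any $\Sigma>0$.

1) The Fisher information matrix is
$$\mathbb I(\xi)=4\int_{(0,\infty)^m}\Big(\sum_S\partial_Sq\;\Phi_S\xi\Big)\Big(\sum_S\partial_Sq\;\Phi_S\xi\Big)^T\frac{dy}{p}.\tag{2.11}$$

2) For every $m$ and $\lambda>0$ there is a constant $C(m,\lambda)$ with the following property. If the correlation matrix $(\Sigma_{kl}/\sqrt{\Sigma_{kk}\Sigma_{ll}})$ is at least $\lambda I$, then
$$(2m^2)^{-m}\,\mathbb M(\xi)\le\mathbb I(\xi)\le C(m,\lambda)\,\mathbb M(\xi)\qquad\text{for all }\xi\in\mathbb R^{2n}.\tag{2.12}$$

Now fix $\Sigma,\xi,\eta$, hence the $b_S$, and let $\mathbb I_\rho$ be the Fisher matrix for the covariance $\rho^2\Sigma$.

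3) *Small SNR.* Let $p_0,q_0$ be the densities $p,q$ for $c=0$ and covariance $\Sigma$. As $\rho\to\infty$,
$$\langle\mathbb I_\rho(\xi)\eta,\eta\rangle=\rho^{-4}\int\Big(\sum_Sb_S\partial_Sq_0\Big)^2\frac{dy}{p_0}+O(\rho^{-6}).\tag{2.13}$$

4) *Large SNR.* Suppose that all $c_k\ne0$ and some $b_S\neq0$. Let $d=\min\{|S|:b_S\ne0\}$ and $\Gamma_{kl}=2\operatorname{Re}(\bar c_k\Sigma_{kl}c_l)$. As $\rho\to0$,
$$\langle\mathbb I_\rho(\xi)\eta,\eta\rangle=\rho^{2d-4}\Big(\sum_{|S|=|R|=d}b_Sb_R\operatorname{per}\big(\Gamma^{-1}[S,R]\big)+O(\rho)\Big).\tag{2.14}$$
Here $\operatorname{per}$ is the permanent, $\Gamma^{-1}[S,R]$ is the indicated submatrix of $\Gamma^{-1}$, and the sum is positive.

*Proof.* Part 1 follows from (2.6), and the lower bound in part 2 is Lemma 2.2.

For the upper bound, replace $z$ by $Dz$, with $D$ complex, diagonal and invertible. This changes neither $\mathcal I$, nor $b_S^2/\prod_{k\in S}v_k$, nor the spectrum of the correlation matrix. So we may assume $\Sigma_{kk}=1$ and $c_k\ge0$, and by homogeneity $\|h\|\le1$. Let $\Lambda=\{k:c_k\ge1\}$. Then $\vartheta$ lies in the compact set $\mathcal K$ given by
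$$\epsilon_k\in[0,1]\ \ (k\in\Lambda),\qquad c_k\in[0,1]\ \ (k\notin\Lambda),\qquad\Sigma_{kk}=1,\qquad\Sigma\ge\lambda I,\qquad\|h\|\le1.$$
Apply Lemmas 2.3 and 2.4 on a neighborhood of $\mathcal K$, with $e=\prod_{k\in\Lambda}\epsilon_k$. Since $v_k\le3\epsilon_k^{-2}$ on $\Lambda$ and $v_k\le3$ off $\Lambda$,
$$\mathcal I\le C\beta\le3^mC\sum_S\frac{b_S^2}{\prod_{k\in S}v_k}.$$
There are finitely many sets $\Lambda$, so part 2 follows.

For parts 3 and 4 we use the scaling $\langle\mathbb I_\rho\eta,\eta\rangle=\rho^{-2}\mathcal I(c/\rho,h)$, where $\mathcal I$ refers to $\Sigma$.

In part 3 take $\Lambda=\emptyset$. At the point $\tau c$, (2.6) gives
$$\chi=-\tau\sum_Sb_S\,\partial_Sq(\cdot\,;\tau c)\big/\sqrt{p(\cdot\,;\tau c)}.$$
This is odd in $\tau$ and smooth in $L^2$. Hence it equals $-\tau\sum_Sb_S\partial_Sq_0/\sqrt{p_0}+O(\tau^3)$ in $L^2$, and (2.13) follows with $\tau=1/\rho$.

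In part 4, a diagonal unitary change makes all $c_k>0$. Take $\Lambda=[m]$ and $\epsilon_k=\rho/c_k$. At the point $c/\rho$ the coefficients in (2.10) are $b_S/\rho$, so $\beta=O(\rho^{2d-2})$. By Lemmas 2.3(a) and 2.4, in $L^2$,
$$\chi=\rho^{d-1}\chi_*+O(\rho^d),\qquad\phi=\phi_*+O(\rho).$$
Whether computed from $y$ or from $\tilde y$, the vector $a$ tends almost surely to $\operatorname{Re}\mu$. Let $n_V$ be the density of this Gaussian vector, whose covariance is $V=\frac12\operatorname{Re}\Sigma$. Then $\phi_*^2=n_V$. Dividing (2.10) by $\rho^{d-1}$ and letting $\rho\to0$ gives
$$\chi_*\sqrt{n_V}=-\sum_{|S|=d}\frac{b_S}{\prod_{k\in S}2c_k}\,\partial_Sn_V\ne0.$$
Differentiating the identity $\int n_V(a+s)n_V(a+t)/n_V(a)\,da=e^{s^TV^{-1}t}$ at $s=t=0$ shows that
$$\int\frac{\partial_Sn_V\,\partial_Rn_V}{n_V}=\operatorname{per}(V^{-1}[S,R]).$$
Since $\Gamma=\operatorname{diag}(2c)\,V\operatorname{diag}(2c)$, the sum in (2.14) equals $\|\chi_*\|^2>0$. □

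To recover (1.2), take $\Sigma=\rho^2I$. Then $p=\prod p_k$, $q=\prod q_k$, $p_k=q_k+\rho^2q_k'$ and $\Phi_S=\rho^{2|S|-2}\sum_{k\in S}\Phi_k$. Therefore
$$\sum_S\partial_Sq\;\Phi_S=\frac p{\rho^2}\sum_k\Big(1-\frac{q_k}{p_k}\Big)\Phi_k.$$
The factors $1-q_k/p_k$ are independent and centered. The Bessel formulas for $p_k,q_k$ give $\int q_k^2/p_k=G_1(|c_k|^2/\rho^2)$, so (2.11) becomes (1.2). In particular, Lemma 2.1 of [1] expresses the fact that $q_k$ is a probability density.

For white noise only $d=1$ occurs in (2.14). For correlated noise every $d$ with $2\le d\le m$ occurs too. Take $c=(1,\dots,1)$, $h=ie_1$, and a tridiagonal $\Sigma$ with all $\Sigma_{k,k+1}\ne0$, of which only $\Sigma_{d-1,d}$ is nonreal. For $1\in S$, the $(1,l)$ entry of $\operatorname{adj}\Sigma_S$ is $\pm\Sigma_{12}\cdots\Sigma_{l-1,l}\det\Sigma_{S\setminus[l]}$ if $[l]\subset S$, and is zero otherwise. So $b_S=0$ unless $[d]\subset S$, while $b_{[d]}\ne0$. In particular, the sum (2.5) cannot in general be truncated to sets of smaller size.

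## III. The identifiability problem

Call the pair $(\mathcal F,\Sigma)$ *identifiable* if the distribution of $y$ determines $\hat x$. For white noise this is phase retrievability. Let $W=\operatorname{ran}F$ and
$$K(c)=\{w\in\mathbb C^m:\mathcal I(c,iw)=0\}.$$
Then $\ker\mathbb I(\xi)=\{\mathbf j(x'):Fx'\in iK(c)\}$. Its dimension is $\dim_{\mathbb R}(W\cap K(c))$, and it contains $J\xi$.

The matrix $\Sigma$ is *irreducible* if the graph on $[m]$ with edges $\{k,l\}$, $\Sigma_{kl}\ne0$, is connected. Different components of this graph give independent measurements. So $K(c)$ is the direct sum of the corresponding spaces for the components, and a component $X$ on which $c$ vanishes contributes all of $\mathbb C^X$. It therefore suffices to find $K(c)$ for irreducible $\Sigma$ and $c\ne0$.

A *real splitting of order $r$* of a Hermitian matrix $\Sigma$ consists of a partition $X_1,\dots,X_r$ of $[m]$ and nonzero vectors $a_i\in\mathbb C^{X_i}\subset\mathbb C^m$ such that
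$$\Sigma[X_i,X_j]\in\mathbb R\,a_ia_j^*\qquad\text{for all }i\ne j.$$
Its *space* is $E=\operatorname{span}_{\mathbb R}(a_1,\dots,a_r)$, which has real dimension $r$.

*Theorem 3.1:* Let $\Sigma>0$ be irreducible and $c\ne0$. Then $K(c)$ is the space of a real splitting of $\Sigma$. It contains every space of a real splitting to which $c$ belongs.

The proof uses the fact that real splittings survive inversion.

*Lemma 3.2:* Let $Q>0$ have a real splitting with space $E$. Then $w^*Q^{-1}w'$ is real for all $w,w'\in E$, and $Q^{-1}E$ is the space of a real splitting of $Q^{-1}$.

*Proof.* Write $Q=B+AYA^*$, where $B>0$ is the block diagonal part of $Q$, $A=[a_1\cdots a_r]$, and $Y$ is real symmetric. Put $A'=B^{-1}A$. Its columns are nonzero and supported in the $X_i$, so $\Xi=A^*A'$ is real diagonal. We have $\det(I+Y\Xi)=\det Q/\det B\ne0$, and direct multiplication gives
$$Q^{-1}=B^{-1}-A'(I+Y\Xi)^{-1}YA'^*,\qquad Q^{-1}A=A'(I+Y\Xi)^{-1}.$$
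Thus the columns of $A'$ form a real splitting of $Q^{-1}$ with space $Q^{-1}E$. Moreover $A^*Q^{-1}A=\Xi(I+Y\Xi)^{-1}$ is real. □

*Proof of Theorem 3.1.* Let $G=(D+\Sigma)^{-1}$, with $D$ positive diagonal. By (2.12), $w\in K(c)$ if and only if all $b_S$ vanish for $h=iw$. By (2.8) with $T=D^{-1}$, this holds if and only if $c^*Gw$ is real for all $D$. In particular $c\in K(c)$. The matrices $\Sigma$ and $D+\Sigma$ have the same real splittings, so Lemma 3.2 proves the second statement.

For the first statement, regard the entries of $G$ and of $g=Gc$ as rational functions of $D$, and let $\partial_l=\partial/\partial D_{ll}$. Then $\partial_lG=-Ge_le_l^*G$.

No $g_k$ vanishes identically. Indeed, if $g_k\equiv0$, then $G_{kl}g_l=-\partial_lg_k\equiv0$ for all $l$. If $l\neq k$ and $\Sigma_{kl}\ne0$, then $G_{kl}\not\equiv0$, since $G_{kl}=-\Sigma_{kl}s^{-2}+O(s^{-3})$ at $D=sI$. So $g_l\equiv0$, and irreducibility would give $c=0$.

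For $w\in K(c)$ put $\tau_k^w=(Gw)_k/g_k$. This function is real, because $\partial_k(c^*Gw)=-|g_k|^2\tau^w_k$ is real. The quotient rule gives
$$\partial_l\tau^w_k=\gamma_{kl}\,|g_l|^2(\tau^w_k-\tau^w_l),\qquad\gamma_{kl}=\frac{G_{kl}}{g_k\bar g_l}=\overline{\gamma_{lk}}.\tag{3.15}$$
Declare $k$ and $l$ equivalent if $\tau_k^w\equiv\tau_l^w$ for all $w\in K(c)$. Let $X_1,\dots,X_r$ be the classes.

Take $k,k'\in X_i$ and $l\notin X_i$, and choose $w$ with $\tau_k^w\not\equiv\tau_l^w$. Then (3.15) shows that $\gamma_{kl}$ is real and equals $\gamma_{k'l}$. By symmetry, for $i\ne j$ the function $\gamma_{kl}$ is the same for all $(k,l)\in X_i\times X_j$.

Now fix $D$ at which no $g_k$ vanishes. We have shown that the restrictions of $g$ to the $X_i$ form a real splitting of $G$. Its space $E'$ contains $Gw=(\tau_k^wg_k)_k$ for every $w\in K(c)$. By Lemma 3.2, $E=G^{-1}E'$ is the space of a real splitting of $\Sigma$, and $K(c)\subset E$. Since $c\in E$, the second statement gives $E\subset K(c)$. □

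The next result extends Theorem 3.2 of [1]. The polarization argument in its proof is the one used for noiseless measurements in [2], [3].

*Theorem 3.3:* For any $\Sigma>0$ and any frame $\mathcal F$, the following are equivalent:

1) $(\mathcal F,\Sigma)$ is identifiable;

2) $\operatorname{rank}\mathbb I(\xi)=2n-1$ for all $\xi\ne0$;

3) there is $c_0>0$, depending on $\mathcal F$ and $\Sigma$, such that for all $\xi\in\mathbb R^{2n}$,
$$\mathbb I(\xi)\ge c_0\,(1+\|\xi\|^2)^{-m}\big(\|\xi\|^2I-J\xi\xi^TJ^T\big).$$

If $\Sigma$ is irreducible, they are also equivalent to:

4) $\dim_{\mathbb R}(W\cap E)\le1$ for the space $E$ of every real splitting of $\Sigma$.

*Proof.* $1\Leftrightarrow2$. Given $x_1,x_2$, put $x=x_1+x_2$ and $x'=x_1-x_2$. By (2.7) and (2.8), $x_1$ and $x_2$ give the same distribution if and only if $\langle\Phi_S\xi,\eta\rangle=0$ for all $S$. By (2.12), this means $\mathbb I(\xi)\eta=0$. On the other hand, $\hat x_1=\hat x_2$ if and only if $xx'^*+x'x^*=0$, that is, $\xi=0$ or $\eta\in\mathbb RJ\xi$.

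$2\Leftrightarrow3$. The matrix $\mathcal R(\xi)=\sum_S\Phi_S\xi\xi^T\Phi_S$ has the same kernel as $\mathbb I(\xi)$ and is homogeneous of degree two. If 2 holds, compactness of the unit sphere gives $\mathcal R(\xi)\ge a_0(\|\xi\|^2I-J\xi\xi^TJ^T)$ for some $a_0>0$. Since $\prod_{k\in S}v_k\le C(1+\|\xi\|^2)^m$, statement 3 follows from (2.12). The converse is immediate.

$2\Leftrightarrow4$. By Theorem 3.1, each $K(c)$ with $c\ne0$ is such a space $E$, and $E\subset K(c)$ whenever $0\ne c\in W\cap E$. □

Let $r(\Sigma)$ be the largest order of a real splitting of $\Sigma$. This number determines how many measurements are needed.

*Theorem 3.4:* Let $\Sigma>0$ be an irreducible $m\times m$ matrix. There is a frame of $m$ vectors in $\mathbb C^n$ for which $(\mathcal F,\Sigma)$ is identifiable if and only if
$$m\ge n+\Big\lfloor\frac{r(\Sigma)}2\Big\rfloor.\tag{3.16}$$
In that case every $F\in\mathbb C^{m\times n}$ outside a proper real algebraic subset gives such a frame.

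*Proof.* For a splitting of order $r$ we have $\dim_{\mathbb R}(W\cap E)\ge2n+r-2m$. So condition 4 of Theorem 3.3 forces (3.16).

Conversely, assume (3.16). Splittings of order one impose no condition. For $r\ge2$, the partition determines $E$ up to a unimodular factor. Indeed, a nonzero block $\Sigma[X_i,X_j]$ determines the lines $\mathbb Ca_i$ and $\mathbb Ca_j$, and it determines $\mathbb Ra_j$ from $\mathbb Ra_i$. By irreducibility, the nonzero blocks connect all the parts. A unimodular factor does not change $\dim_{\mathbb R}(W\cap E)$, so only finitely many spaces $E$ need to be considered.

For each of them, the matrices $F$ with $\dim_{\mathbb R}F^{-1}(E)\ge2$ form a real algebraic set. To see that it is proper, note that the $a_i$ are linearly independent over $\mathbb C$. Choose a complex linear map $Q:\mathbb C^m\to\mathbb C^{\lfloor r/2\rfloor}$ with
$$Qa_{2l-1}=e_l,\qquad Qa_{2l}=ie_l,\qquad1\le l\le\lfloor r/2\rfloor.$$
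Then $\dim_{\mathbb R}(E\cap\ker Q)\le1$, while $\dim_{\mathbb C}\ker Q\ge n$ by (3.16). Any injective $F$ with range in $\ker Q$ lies outside the set. The noninjective $F$ also form a proper algebraic set, and a finite union of such sets is proper. □

Call $\Sigma$ *nondegenerate* if $m\ge3$ and the following three conditions hold:

- $\Sigma$ is irreducible;
- $\operatorname{rank}\Sigma[X,X^c]\ge2$ whenever $2\le|X|\le m-2$;
- some cyclic product $\Sigma_{k_1k_2}\Sigma_{k_2k_3}\cdots\Sigma_{k_lk_1}$ is nonreal.

These conditions hold outside a proper real algebraic set of Hermitian matrices.

*Corollary 3.5:* Let $\Sigma>0$.

1) If $\Sigma$ is irreducible and $m\ge2n-1$, a generic frame gives an identifiable pair. If $\Sigma$ is also real, no frame with $m<2n-1$ does.

2) If $\Sigma$ is nondegenerate, then $(\mathcal F,\Sigma)$ is identifiable if and only if $W$ contains none of the $m$ planes $\operatorname{span}_{\mathbb C}(e_k,\Sigma e_k)$. This holds for every frame that still spans $H$ after any one vector is removed. Such frames exist as soon as $m\ge n+1$.

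3) If $m=n\ge2$, no pair $(\mathcal F,\Sigma)$ is identifiable.

*Proof.* 1) Always $r(\Sigma)\le m$. Equality holds for real $\Sigma$, by taking $a_k=e_k$. For $r(\Sigma)=m$, (3.16) reads $m\ge2n-1$.

2) In a splitting of order at least two, each $\Sigma[X_i,X_i^c]$ has rank at most one, so $|X_i|\in\{1,m-1\}$. The parts cannot all be singletons, since all cyclic products would then be real. So the partition is $\{k\},\{k\}^c$ for some $k$. This partition carries the splitting $a_1=e_k$, $a_2=\Sigma e_k-\Sigma_{kk}e_k$, whose space is $\operatorname{span}_{\mathbb R}(e_k,\Sigma e_k)$. Now apply Theorem 3.3. Finally, $e_k\in W$ exactly when $\mathcal F\setminus\{f_k\}$ fails to span.

3) Here $W=\mathbb C^m$. If $\Sigma$ is irreducible, the splitting just described shows that $r(\Sigma)\ge2$, so (3.16) fails. Otherwise the phase of $c$ can be rotated on one component of the graph without changing the distribution. □

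The criterion in part 2 can also be approached through Loewy's theorem [12], applied to $\Sigma$ bordered by $c$. Theorems 3.1 and 3.4 require no hypothesis on the ranks of blocks.

Arbitrarily weak nearest-neighbor correlation is enough for part 2. Let $Z$ be the cyclic shift on $\mathbb C^m$, $m\ge5$, and take
$$\Sigma=\rho^2(I+\delta Z+\bar\delta Z^*),\qquad0<|\delta|<\tfrac12,\qquad\delta^m\notin\mathbb R.$$
The graph is a cycle, and its cyclic product is nonreal. If $\Sigma[X,X^c]$ has rank one, the edges leaving $X$ form a complete bipartite graph with at least two edges. In a cycle of length at least five this is a path of two edges, so $|X|\in\{1,m-1\}$. Hence $\Sigma$ is nondegenerate. For $m=n+1$, the frame $\{e_1,\dots,e_n,e_1+\dots+e_n\}$ then has Fisher information of rank $2n-1$ at every nonzero signal.

## IV. The case of other exponents and of additive noise

As observed in [1], replacing $|z_k|^2$ by $|z_k|^\kappa$ with $\kappa\ne0$ is an invertible change of the data. It leaves $\mathbb I$ and identifiability unchanged. Additive noise does change $\mathbb I$, but the two-sided bound persists.

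*Theorem 4.1:* In (1.1), let $\mu\sim\mathbb C\mathcal N(0,\Sigma)$ with $\Sigma>0$. Let the $\nu_k\sim\mathcal N(0,\sigma_k^2)$, with known $\sigma_k\ge0$, be independent of each other and of $\mu$. Then (2.12) holds with $v_k$ replaced by $v_k+\sigma_k^2$ in (2.5). The upper constant still depends only on $m$ and $\lambda$.

*Proof.* For the lower bound, repeat the proof of Lemma 2.2 with $\tilde y+\nu$ in place of $\tilde y$.

For the upper bound, normalize $\Sigma_{kk}=1$, $c_k\ge0$ and $\|h\|\le1$. Let $\Omega=\{k:\sigma_k^2\ge v_k\}$. Deleting $\nu_k$ for $k\notin\Omega$ can only increase the information. For those $k$ use the previous coordinates, with $\Lambda=\{k\notin\Omega:c_k\ge1\}$.

For $k\in\Omega$ use the parameters $\epsilon_k=1/\sigma_k$ and $\alpha_k=c_k/\sigma_k$, both in $[0,1]$, and the coordinates
$$u_k=\mu_k,\qquad a_k=\epsilon_k(y_k-c_k^2)=2\alpha_k\operatorname{Re}\mu_k+\epsilon_k|\mu_k|^2+\nu_k',$$
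where $\nu_k'$ is standard normal. In $\varpi$, the index $k$ now contributes the factor
$$\exp\big(-\tfrac12(a_k-2\alpha_k\operatorname{Re}u_k-\epsilon_k|u_k|^2)^2\big).$$
This factor is positive and smooth up to $\epsilon_k=0$. Its logarithmic derivatives in the parameters are polynomials in $\mu_k,\bar\mu_k,\nu_k'$. The Gaussian factor in $\mu$ justifies differentiation under $\int du$. So the proofs of (a) and (b) apply with $\|\mu\|+\|\nu'\|$ in place of $\|\mu\|$.

For (c), use (2.10) with the Schwartz function $G$ obtained by averaging $g(a)$ over $\nu'$. A derivative in an index $k\in\Omega$ produces the factor $\epsilon_k$. Thus (c) holds with
$$\beta=\sum_S\Big(b_S\prod_{k\in S\cap(\Lambda\cup\Omega)}\epsilon_k\Big)^2.$$
This is a polynomial in the parameters, because $\epsilon_kc_k=\alpha_k$ on $\Omega$. Lemma 2.4, with $e=\prod_{k\in\Lambda\cup\Omega}\epsilon_k$, gives
$$\mathcal I\le C\beta\le6^mC\sum_S\frac{b_S^2}{\prod_{k\in S}(v_k+\sigma_k^2)}.\qquad\square$$

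In particular, the null space is the same as in Section III. If all $\sigma_k=\sigma>0$ and $\Sigma\to0$, the comparison matrix tends to $\sigma^{-2}\sum_k\Phi_k\xi\xi^T\Phi_k$. This is one quarter of the Fisher matrix of the additive model [2].

## V. The Cramér-Rao Lower Bound

We fix the global phase as in [1], [2]. Choose a unit vector $\zeta_0\in\mathbb R^{2n}$, let $\Pi$ be the orthogonal projection onto $\{J\zeta_0\}^\perp$, and put
$$\mathcal O=\{\xi\in\operatorname{ran}\Pi:\langle\xi,\zeta_0\rangle>0\}.$$
Consider $N$ independent observations of $y$. An estimator $\omega$ with values in $\operatorname{ran}\Pi$ is *locally unbiased* at $\xi$ if $\mathbb E\omega=\xi$ and $\mathbb E[\omega s^T]\Pi=\Pi$, where $s$ is the score of the sample. We write $\dagger$ for the pseudo-inverse.

*Theorem 5.1:* Assume the model (2.3), with $(\mathcal F,\Sigma)$ identifiable and the correlation matrix at least $\lambda I$. For $\xi\in\mathcal O$ put $\mathbb B(\xi)=(\Pi\,\mathbb I(\xi)\Pi)^\dagger$. Then
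$$C(m,\lambda)^{-1}(\Pi\,\mathbb M(\xi)\Pi)^\dagger\le\mathbb B(\xi)\le(2m^2)^m(\Pi\,\mathbb M(\xi)\Pi)^\dagger.\tag{5.17}$$
Every estimator with finite variance that is locally unbiased at $\xi$ has covariance at least $\mathbb B(\xi)/N$. Moreover, there are estimators $\omega_N$ such that $\sqrt N(\omega_N-\xi)$ converges in distribution to $\mathcal N(0,\mathbb B(\xi))$ for every $\xi\in\mathcal O$.

*Proof.* By Theorem 3.3, $\ker\mathbb I(\xi)=\mathbb RJ\xi$. This line meets $\operatorname{ran}\Pi$ only at $0$, since $\langle J\xi,J\zeta_0\rangle>0$. Thus $\Pi\mathbb I\Pi$ and $\Pi\mathbb M\Pi$ are invertible on $\operatorname{ran}\Pi$, and (5.17) follows by inverting (2.12). The covariance bound is the usual Cauchy-Schwarz argument.

For the last claim we use a standard theorem [18, Section 2.5]. Suppose a model on a Euclidean sample space has an open parameter set, an identifiable parameter, a square-root density that is continuously differentiable in $L^2$, and nonsingular Fisher information. Then asymptotically efficient estimators exist.

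Here $\mathcal O$ is open in $\operatorname{ran}\Pi$ and contains at most one point of each class $\hat x$. Differentiability is Lemma 2.3(a) with $\Lambda=\emptyset$, and nonsingularity was just proved. □

With few measurements, repetition is essential. Suppose $m<2n-1$, the pair is identifiable, and all $c_k\ne0$. Then some nonzero $\eta\in\operatorname{ran}\Pi$ has $b_{\{k\}}=0$ for all $k$, so $d\ge2$ in (2.14). The information in that direction stays bounded as $\rho\to0$, and it tends to zero if $d\ge3$. The CRLB for a fixed $N$ therefore does not vanish with the noise.

## VI. Conclusion

We extended the Fisher information formula of [1] and its two SNR limits from white noise to every known positive definite covariance. We also determined the Fisher matrix up to constants by the rational expression (2.5). The rank condition differs from the white case: for generic covariance, $n+1$ measurements make the distribution of the data determine every signal up to phase, and for $n\ge2$ this number is optimal.

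Two limitations remain. The constant $C(m,\lambda)$ comes from resolution of singularities and is not explicit, and we make no claim that the constants in (2.12) have the best dependence on $m$. Also, for general $\Sigma$ the exact formula (2.11) is a multiple integral, where (1.2) needs only a single quadrature.
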